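# How Fast Can Block Alternating and Separable MM Algorithms Be on Smooth Convex Costs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Majorize-Minimize (MM) framework of Jacobson and Fessler lets a designer choose a new block of variables and a new tangent majorant at every iteration, using any knowledge of the cost function. We ask how few iterations the best such design needs. The cost is assumed convex, with an $L$-Lipschitz gradient and a minimizer $\theta^*$, on a product of $M$ closed convex sets. The tangent majorants must be separable across the $M$ factors and are otherwise arbitrary.

For $M\ge5$ and $Q\ge32$, the worst-case number of iterations needed to bring the cost within $L\|\theta^0-\theta^*\|^2/Q$ of its minimum has order $\min\{Q,M\sqrt Q\}$, up to one factor of $\log Q$. In particular, every such cost admits an MM sequence that changes one block at a time, uses convex tangent majorants, and attains the rate of accelerated coordinate descent up to this logarithm. When $Q\le M^2$, however, no separable design improves the worst case of gradient projection by more than a constant factor.

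For unconstrained positive definite quadratics in $p$ variables, we remove the logarithm. From any starting point, at most $40p/\sqrt\lambda$ coordinate relaxations with parameters in $(0,2)$ halve the error in the energy norm, where $\lambda$ is the least eigenvalue of the Hessian scaled to unit diagonal. This order is optimal in the worst case for monotone single-coordinate methods. The accelerated bounds are existence results: they count iterations, and not the work of choosing them.

## 1 Introduction

This paper concerns the speed of MM algorithms for the problem

$$\text{min. }\Phi(\theta)\quad\text{s.t.}\quad\theta\in\Theta=\Theta_1\times\dots\times\Theta_M,\tag{1.1}$$

where $\Phi$ is smooth and convex and each $\Theta_m$ is closed and convex. An MM iteration replaces $\Phi$ by an upper bound that is exact at the current iterate, called a *tangent majorant*, and minimizes that bound. Two devices commonly make this minimization easy. One is block alternation, in which only some factors of $\Theta$ are updated. The other is separability, in which the majorant is a sum of functions of the individual factors [5].

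Jacobson and Fessler [9] give the designer great freedom. Both the block and the majorant may change with the iteration, and the majorant need not be quadratic or even twice differentiable. They argue that a design tailored to the cost can outperform generic methods such as gradient projection, and they go on to study convergence and capture by basins. We take up the quantitative question that their argument suggests: *what is the most that tailoring can achieve?*

Existing analyses treat particular families of majorants. For smooth convex costs, the standard bounds for block descent and block MM give a cost error of order $1/N$ after $N$ iterations [4, 8]. Work on majorant design seeks better curvature matrices [12, 13]. The rate $1/N^2$ is obtained by adding momentum, either to full gradient steps [14] or to block steps [6, 15], and extrapolation has also been added to block MM [7]. These methods expand the cost at auxiliary points, as do their monotone variants [3]. Step-size schedules can accelerate gradient descent without momentum [2], but they use steps too long to guarantee descent.

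The closest precedent is Young's theory of successive over-relaxation (SOR) [18]. SOR changes one coordinate at a time and never increases a quadratic cost. For consistently ordered matrices, it reduces the number of sweeps from order $1/\lambda$ to order $1/\sqrt\lambda$, where $\lambda$ is the least eigenvalue after scaling to unit diagonal. For general positive definite matrices, the bounds known to us remain of order at least $1/\lambda$, even with random reordering [16].

We show that such acceleration needs neither a consistent ordering nor a quadratic cost, provided that the blocks and majorants may depend on the cost and on the starting point. We also show that the resulting iteration count is optimal in the worst case, up to a logarithm, once it falls below that of gradient projection. The lower bound allows all blocks to be updated at once and applies to a designer who knows $\Phi$ completely. It therefore does not follow from oracle lower bounds.

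Section 2 defines the algorithms, and Section 3 gives assumptions and lemmas. Section 4 proves the acceleration result, Theorem 4.2. Section 5 proves the lower bound and combines the two in Theorem 5.2. Section 6 treats quadratic costs by a different argument. The origins of the proof techniques are recorded in Note A.1.

## 2 Mathematical Description of Separable MM Algorithms

We follow the terminology of [9]. Write $\theta=(\theta_1,\dots,\theta_M)$ with $\theta_m\in\Theta_m\subset\mathbb R^{p_m}$. For $\mathcal S\subset\{1,\dots,M\}$, let $\theta_{\mathcal S}$ and $\Theta_{\mathcal S}$ be the corresponding sub-vector and sub-product, and let $\tilde{\mathcal S}$ be the complement of $\mathcal S$.

A *tangent majorant* at $\theta$ with index set $\mathcal S$ is a function $\phi$ on a set $D\subset\Theta_{\mathcal S}$ containing $\theta_{\mathcal S}$ such that

$$\Phi(\xi,\theta_{\tilde{\mathcal S}})-\Phi(\theta)\le\phi(\xi)-\phi(\theta_{\mathcal S})\qquad\forall\xi\in D.\tag{2.1}$$

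An *MM step* replaces $\theta_{\mathcal S}$ by a minimizer of $\phi$ over $D$ and leaves the other blocks fixed. An *MM sequence* $\{\theta^i\}$ is produced by such steps, with $\mathcal S$, $D$ and $\phi$ chosen afresh each time. We stop the sequence if it reaches a minimizer of $\Phi$.

**Definition 2.1** A tangent majorant is *separable* if

$$D=\prod_{m\in\mathcal S}D_m\quad\text{and}\quad\phi(\xi)=\sum_{m\in\mathcal S}\phi_m(\xi_m).$$

An MM sequence is *separable* if all of its tangent majorants are. It is *single-block* if every index set is a singleton.

Every single-block sequence is separable. So is gradient projection, whose majorant is

$$\phi(\xi)=\Phi(\theta)+\langle\nabla\Phi(\theta),\xi-\theta\rangle+\tfrac L2\|\xi-\theta\|^2.\tag{2.2}$$

Some restriction of this kind is needed for our question to have content, since the choice $\phi=\Phi$ solves (1.1) in one iteration.

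## 3 Mathematical Preliminaries and Assumptions

### 3.1 Assumptions on the Cost Function

Throughout, $\Phi$ is convex on $\Theta$, is continuously differentiable on an open set containing $\Theta$, and attains its minimum $\Phi^*$ over $\Theta$ at a point $\theta^*$. The minimizer need not be unique. Unmarked norms are Euclidean and logarithms are natural. We use two smoothness conditions.

**(S1)** For each $m$, the partial gradient $\nabla_m\Phi$ is $L_m$-Lipschitz in $\theta_m$ on $\Theta$ when the other blocks are held fixed.

**(S1.1)** The gradient $\nabla\Phi$ is $L$-Lipschitz on $\Theta$, with $L>0$.

Condition (S1.1) implies (S1) with all $L_m=L$. Under (S1), we write

$$d(\theta)^2=\sum_{m=1}^ML_m\|\theta_m-\theta^*_m\|^2.$$

### 3.2 The Steps Available to an MM Algorithm

A *hybrid* of $\theta$ and $\theta'$ is a vector that takes each of its blocks from one of the two.

**Lemma 3.1 (Hybrids do not increase the cost)** *If an MM step with a separable tangent majorant leads from $\theta$ to $\theta'$, then $\Phi(\xi)\le\Phi(\theta)$ for every hybrid $\xi$ of $\theta$ and $\theta'$.*

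*Proof.* A minimizer of a separable function over a product set minimizes each summand. Hence $\phi_m(\theta'_m)\le\phi_m(\theta_m)$ for all $m\in\mathcal S$. It follows that $\xi_{\mathcal S}\in D$ and $\phi(\xi_{\mathcal S})\le\phi(\theta_{\mathcal S})$. Now apply (2.1). □

**Lemma 3.2 (Strict descent in one block is an MM step)** *Suppose that $\theta,\theta'\in\Theta$ differ only in block $m$ and that $\Phi(\theta')<\Phi(\theta)$. Then there is a convex, continuously differentiable tangent majorant at $\theta$, with domain $\Theta_m$, whose unique minimizer is $\theta'_m$. Its gradient at $\theta_m$ is $\nabla_m\Phi(\theta)$.*

*Proof.* Let $F(\xi)$ be the change in cost when $\theta_m$ is replaced by $\xi$, and write $F(\theta'_m)=-2\eta<0$. Put

$$q(\xi)=-\eta+\frac{\eta\,\|\xi-\theta'_m\|^2}{2\|\theta_m-\theta'_m\|^2}.$$

Let $\chi(s)=(s+\eta/4)^2/\eta$ for $|s|\le\eta/4$, and let $\chi(s)=\max(s,0)$ otherwise. Define $\phi=q+\chi(F-q)$.

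The map $(u,v)\mapsto v+\chi(u-v)$ is convex, continuously differentiable, nondecreasing in each argument, and at least $\max(u,v)$. Thus $\phi$ is convex and continuously differentiable, and $\phi\ge\max(F,q)$.

Since $F-q=\eta/2$ at $\theta_m$, we have $\phi=F$ near $\theta_m$. This gives (2.1) and the gradient condition. Since $F-q=-\eta$ at $\theta'_m$, we have $\phi(\theta'_m)=-\eta$. At every other point, $\phi\ge q>-\eta$. □

These majorants are convex, so the capture property [9, Theorem 5.4] applies to the sequences that they generate.

### 3.3 An Inequality on a Segment

The next lemma concerns weights that are nearly nonincreasing functions of the cost.

**Lemma 3.3 (Nearly monotone weights)** *Let $F:[0,1]\to\mathbb R$ be convex with an $\ell$-Lipschitz derivative, and let $T,\beta>0$. Suppose that the Borel function $v:[0,1]\to[0,1]$ satisfies*

$$F(t)<F(s)\quad\Longrightarrow\quad v(s)\le e^\beta v(t).\tag{3.1}$$

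*Set $\rho=v\,e^{-F/T}$. Then*

*(a)* $\displaystyle\int_0^1tF'(t)\rho(t)\,dt\le e^\beta\big(T+\beta\sqrt{\ell T}\big)\int_0^1\rho\,dt$,

*(b)* $\displaystyle F'(1)\rho(1)\le e^\beta(\ell+4T)\int_0^1\rho\,dt$.

*Proof.* (a) Define the nonincreasing function $a(h)=\sup\{v(s):F(s)>h\}$, with $\sup\emptyset=0$, and put

$$\tilde\rho(t)=a(F(t))e^{-F(t)/T},\qquad I=\int_0^1\tilde\rho\,dt.$$

By (3.1), $\tilde\rho\le e^\beta\rho$ everywhere. Also, $v(t)\le a(h)$ whenever $h<F(t)$, so $\rho(t)\le\tilde\rho(t)$ if $a$ is continuous at $F(t)$. The function $a$ has countably many discontinuities, and $F$ takes each value at most twice on $\{F'\ne0\}$. Therefore $\rho\le\tilde\rho$ almost everywhere on $\{F'\ne0\}$.

The function

$$\Psi(t)=\int_{F(t)}^\infty a(h)e^{-h/T}\,dh$$

is Lipschitz and satisfies $\Psi'=-F'\tilde\rho$ almost everywhere. Since $a$ is nonincreasing, $0\le\Psi\le T\tilde\rho$. If $w$ is Lipschitz on $[s,1]$ with $w(s)=0$ and $0\le w'\le K$, integration by parts gives

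$$\int_s^1wF'\tilde\rho\,dt=-w(1)\Psi(1)+\int_s^1w'\Psi\,dt\le KTI.\tag{3.2}$$

Let $t_0$ minimize $F$ on $[0,1]$. We claim that

$$P:=\int_{t_0}^1tF'\tilde\rho\,dt\le\big(T+\sqrt{\ell T}\big)I.\tag{3.3}$$

Taking $w=t-t_0$ in (3.2) gives $P\le TI+t_0\int_{t_0}^1F'\tilde\rho\,dt$. The last term vanishes if $t_0$ is $0$ or $1$. Otherwise $F'(t_0)=0$, and (3.2) with $w=F'$ gives $\int_{t_0}^1(F')^2\tilde\rho\,dt\le\ell TI$. The Cauchy–Schwarz inequality then bounds the last term by $\sqrt{\ell T}\,I$. This proves (3.3).

To the left of $t_0$, we have $F'\le0$ and $\rho\ge e^{-\beta}\tilde\rho$. To the right, $F'\rho\le F'\tilde\rho$ almost everywhere. Using (3.3), and (3.2) with $s=0$ and $w=t$, we obtain

$$\int_0^1tF'\rho\,dt\le e^{-\beta}\int_0^1tF'\tilde\rho\,dt+(1-e^{-\beta})P\le\big(T+\beta\sqrt{\ell T}\big)I.$$

Since $I\le e^\beta\int_0^1\rho\,dt$, part (a) follows.

(b) We may assume that $g=F'(1)>0$. Let $s_0=\min(1,g/\ell)$, with $s_0=1$ if $\ell=0$. For $0<s\le s_0$, we have $F(1-s)\le F(1)-gs/2$. Hence (3.1) gives

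$$\int_0^1\rho\,dt\ge e^{-\beta}\rho(1)\int_0^{s_0}e^{gs/(2T)}\,ds.$$

The last integral is at least $g/\ell$ if $s_0<1$, and at least $g/(4T)$ if $s_0=1$. In both cases it is at least $g/(\ell+4T)$. □

## 4 Acceleration by Block Alternation

The main step is to halve the cost error. We weight each point according to its cost and to the number of iterations needed to reach it. Lemma 3.3 shows that much of the weight lies at low cost, while a volume bound shows that much of it lies at quickly reachable points. Some point must then have both properties.

**Proposition 4.1 (Halving the cost error)** *Assume* (S1). *Let $\theta\in\Theta$ and $h,R>0$ satisfy*

$$d(\theta)\le R,\qquad\Phi(\theta)-\Phi^*\le h\le R^2.$$

*Then some point $\theta'$ with $\Phi(\theta')-\Phi^*\le h/2$ and $d(\theta')\le d(\theta)$ can be reached from $\theta$ in at most*

$$\frac{4MR}{\sqrt h}\left(20+\log\frac{R^2}h\right)\tag{4.1}$$

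*feasible steps, each of which changes one block and strictly decreases $\Phi$.*

*Proof.* For $y\in[0,1]^M$, define $\theta(y)\in\Theta$ and $G(y)$ by

$$\theta(y)_m=\theta^*_m+y_m(\theta_m-\theta^*_m),\qquad G(y)=\Phi(\theta(y))-\Phi^*.\tag{4.2}$$

Then $d(\theta(y))\le d(\theta)$. The function $G$ is convex and nonnegative, with $G(0)=0$ and $G(\mathbf 1)\le h$. By convexity,

$$G(y)\le\sum_my_m\,\partial_mG(y).\tag{4.3}$$

The derivative $\partial_mG$ is $\ell_m$-Lipschitz in $y_m$, where $\ell_m=L_m\|\theta_m-\theta^*_m\|^2$. These constants satisfy $\sum_m\ell_m\le R^2$.

A *move* changes one coordinate of $y$ within $[0,1]$ and strictly decreases $G$. Let $U(y)$ be the least number of moves from $\mathbf 1$ to $y$, with $U(y)=\infty$ if $y$ is unreachable.

The function $U$ is Borel. Indeed, for a fixed list of $n$ coordinates, the successive new values that give valid moves form a relatively open subset of $[0,1]^n$. The resulting endpoints are a continuous image of this subset, and so form a $\sigma$-compact set.

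Choose

$$T=\frac h{16M},\qquad\beta=\frac{\sqrt h}{4R}\le\frac14,\qquad r=\frac h{16R^2}\le\frac1{16}.$$

Let $\nu$ be Lebesgue measure on $[0,1]$ plus an atom of mass $r$ at $1$. Define a probability measure on the cube by

$$d\mathbb P=Z^{-1}e^{-\beta U-G/T}\,d\nu^{\otimes M}.$$

The normalizing constant $Z$ is finite. Since $U(\mathbf 1)=0$, the point $\mathbf 1$ alone gives

$$Z\ge r^Me^{-h/T}=r^Me^{-16M}.\tag{4.4}$$

Fix all coordinates except $y_m$. On the resulting segment, a point of lower cost is one move away from any point of higher cost. Thus $v=e^{-\beta U}$ satisfies (3.1), with $F$ the restriction of $G$. Apply Lemma 3.3(a) to the Lebesgue part of $\nu$ and Lemma 3.3(b) to its atom. Integrating over the other coordinates gives

$$\mathbb E[y_m\partial_mG]\le e^\beta\left(T+\beta\sqrt{\ell_mT}+r(\ell_m+4T)\right).$$

Now sum over $m$, using (4.3) and $\sum_m\sqrt{\ell_m}\le\sqrt M\,R$:

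$$\mathbb E[G]\le e^\beta\left(MT+\beta R\sqrt{MT}+rR^2+4rMT\right)\le e^{1/4}\,\frac{13h}{64}<0.3\,h.$$

Markov's inequality yields

$$\mathbb P(G>h/2)<0.6.\tag{4.5}$$

Next let $n=(M/\beta)\big(17+\log(1+1/r)\big)$. From $G\ge0$ and (4.4),

$$\mathbb P(U>n)\le\frac{e^{-\beta n}(1+r)^M}{r^Me^{-16M}}=e^{-M}<0.4.\tag{4.6}$$

By (4.5) and (4.6), some $y$ has $G(y)\le h/2$ and $U(y)\le n$. Since $1+1/r\le17R^2/h$ and $\log17<3$, the number $n$ is at most (4.1). Take $\theta'=\theta(y)$. □

**Theorem 4.2 (Accelerated single-block MM)** *Assume* (S1), *and let $\theta^0\in\Theta$ and $R>0$ satisfy $d(\theta^0)\le R$. There is a single-block MM sequence starting at $\theta^0$, with tangent majorants as in Lemma 3.2, that has the following property. For every $\varepsilon\in(0,R^2]$, it reaches $\Phi(\theta^i)-\Phi^*\le\varepsilon$ within*

$$\frac{14MR}{\sqrt\varepsilon}\left(20+\log\frac{R^2}\varepsilon\right)\tag{4.7}$$

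*iterations.*

*Proof.* We first reduce the cost error to at most $R^2/2$. Use the coordinates (4.2) with $\theta=\theta^0$, and start at $y=\mathbf 1$. As long as some $m$ has $y_m=1$ and $\partial_mG(y)>\ell_m/2$, set that coordinate to zero. This changes $G$ by at most $-\partial_mG(y)+\ell_m/2<0$. The procedure stops after at most $M$ moves, and (4.3) then gives $G\le R^2/2$.

Now apply Proposition 4.1 successively with $h_k=2^{-k}R^2$, $k=1,2,\dots$. The same $R$ serves at every stage, because $d$ does not increase from one stage to the next. Accuracy $\varepsilon$ is reached once all stages with $h_k>\varepsilon$ are complete. For those stages,

$$\sum_{k:\,h_k>\varepsilon}h_k^{-1/2}\le\frac{\varepsilon^{-1/2}}{1-2^{-1/2}}<3.42\,\varepsilon^{-1/2}.$$

The total number of steps is therefore at most

$$M+\frac{13.68\,MR}{\sqrt\varepsilon}\left(20+\log\frac{R^2}\varepsilon\right),$$

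which is at most (4.7). By Lemma 3.2, every step is an MM step. □

In terms of the iteration number, the cost error is $O(M^2R^2\log^2N/N^2)$ for $N\ge2M$, with an absolute constant. Apart from the logarithm, this is the dependence on $M$ and $N$ that accelerated coordinate descent achieves with momentum [6, 15].

**Corollary 4.3 (Quadratic growth)** *Assume* (S1), *and suppose that $\Phi(\theta)-\Phi^*\ge\frac\mu2d(\theta)^2$ on $\Theta$ for some $\mu\in(0,1]$. From any starting point, some single-block MM sequence halves the cost error within $4M\sqrt{2/\mu}\,\big(20+\log(2/\mu)\big)$ iterations.*

*Proof.* If the current cost error is $h>0$, apply Proposition 4.1 with $R^2=2h/\mu$, and then Lemma 3.2. □

**Example 4.4 (Emission tomography)** On the nonnegative orthant, with one voxel per block, consider

$$\Phi(\theta)=\sum_i\big[(P\theta)_i+b_i-y_i\log\big((P\theta)_i+b_i\big)\big]+J(\theta).$$

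Here $P_{ij}\ge0$, the counts $y_i$ are nonnegative, the backgrounds $b_i$ are positive, and the penalty $J$ is convex with an $L_J$-Lipschitz gradient. Condition (S1) holds with $L_j=L_J+\sum_iy_iP_{ij}^2/b_i^2$. Theorem 4.2 therefore applies whenever a minimizer exists, including when it lies on the boundary or $J$ is only once differentiable.

## 5 A Limit on All Separable Tangent Majorants

A separable majorant can move all $M$ blocks in one iteration, so one might hope to remove the factor $M$ from (4.7). We show that this is impossible.

Let $\Theta=\mathbb R^M$, with scalar blocks. Let $\psi$ be Huber's function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. For $k\ge1$, define

$$H_\theta(c)=\sum_{j=1}^M\psi(\theta_j-c)+\frac{Mc^2}{2k},\qquad\Phi(\theta)=\min_{c\in\mathbb R}H_\theta(c),\tag{5.1}$$

and let $c(\theta)$ be the unique minimizer of $H_\theta$.

The cost $\Phi$ is convex, being a partial minimum of a jointly convex function, and $\Phi^*=\Phi(0)=0$. Evaluating $H_{\theta+u}$ at $c(\theta)$ gives

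$$\Phi(\theta+u)\le\Phi(\theta)+\sum_j\psi'(\theta_j-c(\theta))u_j+\tfrac12\|u\|^2.$$

A convex function on $\mathbb R^M$ with such an upper bound at every point has a $1$-Lipschitz gradient. Thus (S1.1) holds with $L=1$.

The number $c(\theta)$ is a robust estimate of the common level of the coordinates. One coordinate has little influence on it. The next proposition shows that shifting it with many coordinates at once forces a decrease in cost, and only a limited total decrease is available.

**Proposition 5.1 (Motion of the common level)** *Let $M\ge5$ and $\gamma=3M/4$. Suppose that $\Phi(\theta)\le M/32$ and that every hybrid of $\theta$ and $\theta'$ has cost at most $\Phi(\theta)$. Then, with $\delta=\Phi(\theta)-\Phi(\theta')$,*

$$|c(\theta')-c(\theta)|\le2\sqrt{\delta/\gamma}+2/\gamma.$$

*Proof.* Consider any $\xi$ with $\Phi(\xi)\le M/32$. A residual $|\xi_j-c(\xi)|>1/2$ contributes more than $1/8$ to the cost, so there are at most $M/4$ such residuals. The other Huber terms are quadratic on the interval $|c-c(\xi)|\le1/2$, and so $H_\xi$ is $\gamma$-strongly convex there.

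At the ends of this interval, $|H_\xi'|\ge\gamma/2>1$ and $H_\xi-\Phi(\xi)\ge\gamma/8$. By convexity, the same bounds hold outside it. Consequently,

$$|H'_\xi(c)|\le1\quad\Longrightarrow\quad H_\xi(c)\le\Phi(\xi)+\frac1{2\gamma},\tag{5.2}$$

$$H_\xi(c)-\Phi(\xi)<\frac\gamma8\quad\Longrightarrow\quad H_\xi(c)-\Phi(\xi)\ge\frac\gamma2\big(c-c(\xi)\big)^2.\tag{5.3}$$

Let $\bar c$ minimize $H_\theta+H_{\theta'}$. For $n=0,\dots,M$, let $\xi^n$ take its first $n$ coordinates from $\theta'$ and the rest from $\theta$. Let $\zeta^n$ be the opposite hybrid. Then

$$H_{\xi^n}+H_{\zeta^n}=H_\theta+H_{\theta'}.\tag{5.4}$$

As $n$ runs from $0$ to $M$, the number $H'_{\xi^n}(\bar c)$ runs from $H'_\theta(\bar c)$ to its negative. Its increments are at most $2$ in absolute value, because $|\psi'|\le1$. Hence $|H'_{\xi^n}(\bar c)|\le1$ for some $n$. By (5.4), the same is true of $\zeta^n$.

Both hybrids have cost at most $\Phi(\theta)$. Applying (5.2) to them and using (5.4), we get

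$$\big[H_\theta(\bar c)-\Phi(\theta)\big]+\big[H_{\theta'}(\bar c)-\Phi(\theta')\big]\le\delta+\frac1\gamma.$$

Both brackets are nonnegative. Since $\delta\le M/32$ and $M\ge5$, the right side is less than $\gamma/8$. Thus (5.3) applies to each bracket, and

$$\frac\gamma4\big(c(\theta')-c(\theta)\big)^2\le\frac\gamma2\Big[(\bar c-c(\theta))^2+(\bar c-c(\theta'))^2\Big]\le\delta+\frac1\gamma.$$

The claim follows on taking square roots. □

We can now answer the question of Section 1. Let $\mathcal N(M,Q)$ be the least integer $N$ with the following property. For every problem (1.1) with $M$ factors that satisfies (S1.1), and every $\theta^0\in\Theta$, some separable MM sequence reaches

$$\Phi(\theta^i)-\Phi^*\le L\|\theta^0-\theta^*\|^2/Q\tag{5.5}$$

within $N$ iterations.

**Theorem 5.2 (Iteration complexity of separable MM)** *For $M\ge5$ and $Q\ge32$,*

$$10^{-4}\min\big\{Q,\,M\sqrt Q\big\}\le\mathcal N(M,Q)\le\min\big\{\lceil Q/2\rceil,\ 14M\sqrt Q\,(20+\log Q)\big\}.$$

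*Proof.* For the upper bounds, we may assume that $\theta^0\ne\theta^*$. The second is Theorem 4.2 with $R^2=L\|\theta^0-\theta^*\|^2$. The first is the classical bound for gradient projection. Indeed, the strong convexity of (2.2) and the convexity of $\Phi$ give

$$\Phi(\theta^{i+1})-\Phi^*\le\tfrac L2\left(\|\theta^i-\theta^*\|^2-\|\theta^{i+1}-\theta^*\|^2\right).$$

Summing and using monotonicity yields $\Phi(\theta^N)-\Phi^*\le L\|\theta^0-\theta^*\|^2/(2N)$.

For the lower bound, take (5.1) with $k=Q/32$, $\theta^*=0$ and $\theta^0=(\sqrt k/4)\mathbf 1$. Evaluating $H_{\theta^0}$ at $\sqrt k/4$ shows that $\Phi(\theta^0)\le M/32$. Solving $H'_{\theta^0}=0$ gives

$$c(\theta^0)=\frac k{k+1}\cdot\frac{\sqrt k}4\ge\frac{\sqrt k}8.$$

The right side of (5.5) equals $M/512$. If a separable MM sequence satisfies (5.5) at iteration $N$, the last term of $H_{\theta^N}$ therefore forces $|c(\theta^N)|\le\sqrt k/16$.

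By Lemma 3.1, Proposition 5.1 applies to every step. The decreases in cost sum to at most $M/32=\gamma/24$. Summing over the steps and using the Cauchy–Schwarz inequality,

$$\frac{\sqrt k}{16}\le\sqrt{\frac N6}+\frac{8N}{3M}.$$

One of the two terms on the right is at least $\sqrt k/32$. Hence

$$N\ge\min\left\{\frac{3k}{512},\ \frac{3M\sqrt k}{256}\right\}\ge10^{-4}\min\big\{Q,\,M\sqrt Q\big\}.\qquad\square$$

**Remark 5.3** The lower bound uses no smoothness or convexity of the majorants. It also permits inexact minimization, provided that no summand $\phi_m$ increases. Momentum methods reach (5.5) in $O(\sqrt Q)$ iterations for every $M$ [14], even when made monotone [3]. Their iterates therefore cannot in general be reproduced by separable MM steps.

## 6 Quadratic Costs and Over-Relaxation

Let $\Theta=\mathbb R^p$, with scalar blocks, and let $\Phi$ be quadratic with positive definite Hessian $A$. Rescale the coordinates so that $A$ has unit diagonal, and let $\lambda$ be its least eigenvalue. In terms of the error $x=\theta-\theta^*$, we have $\Phi-\Phi^*=\frac12\|x\|_A^2$, where $\|x\|_A^2=x^TAx$.

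A *relaxation* of coordinate $j$ with parameter $\omega$ is the map

$$x\mapsto x-\omega(Ax)_j\,e_j.\tag{6.1}$$

It decreases $\|x\|_A^2$ by $\omega(2-\omega)(Ax)_j^2$. For $\omega\in[0,2]$, it is therefore a nonexpansive linear map in this norm. For $\omega\in(0,2)$, it either does nothing or is an MM step, by Lemma 3.2.

**Theorem 6.1 (Over-relaxation without consistent ordering)** *For every such $A$ and every $x^0$, there is a sequence of at most $40p/\sqrt\lambda$ relaxations, with parameters in $(0,2)$, that leads to a point $x$ with $\|x\|_A\le\frac12\|x^0\|_A$.*

*Proof.* We attach a Gaussian distribution to each iterate of ordinary coordinate descent, and follow these distributions with a random point that seldom moves.

Normalize $\|x^0\|_A=1$. Starting from $z^0=x^0$, choose $j_k$ to maximize $|(Az^k)_j|$, and set

$$g_k=(Az^k)_{j_k},\qquad z^{k+1}=z^k-g_ke_{j_k}.$$

Then $|g_k|\ge\sqrt{\lambda/p}\,\|z^k\|_A$ and

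$$g_k^2=\|z^k\|_A^2-\|z^{k+1}\|_A^2\le2\|z^k\|_A\big(\|z^k\|_A-\|z^{k+1}\|_A\big).$$

It follows that $z^k\to0$ and

$$\sum_k|g_k|\le2\sqrt{p/\lambda}.\tag{6.2}$$

Fix $K$ with $\|z^K\|_A<1/8$, and let $\sigma=1/(16\sqrt p)$.

For any real $g$, there is a coupling of $t\sim N(g,\sigma^2)$ and $t'\sim N(0,\sigma^2)$ such that

$$|t'|\le|t|\quad\text{almost surely},\qquad\mathbb P(t'\ne t)\le\frac{|g|}{\sigma\sqrt{2\pi}}.\tag{6.3}$$

To see this, let $f_g$ and $f_0$ be the two densities, and take $t'=t$ on their common part $\min(f_g,f_0)$. The remainders $(f_g-f_0)_+$ and $(f_0-f_g)_+$ have equal mass, which is at most $|g|/(\sigma\sqrt{2\pi})$. Moreover, $\int_{-s}^s(f_g-f_0)\le0$ for every $s\ge0$. The absolute value under the first remainder thus stochastically dominates that under the second. Coupling these absolute values by their quantiles, and drawing the signs from their conditional laws, gives (6.3).

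We construct $y^k\sim N(z^k,\sigma^2A^{-1})$ for $k=0,\dots,K$, starting from any $y^0$ with this law. The law of $y^k$ is isotropic in the $A$-inner product, for which $e_{j_k}$ is a unit vector. Hence $t=(Ay^k)_{j_k}$ has law $N(g_k,\sigma^2)$ and is independent of $y^k-te_{j_k}$. Using fresh randomness, draw $t'$ from its conditional law given $t$ in (6.3), and set

$$y^{k+1}=y^k+(t'-t)e_{j_k}.$$

This vector has law $N(z^{k+1},\sigma^2A^{-1})$. It is obtained from $y^k$ by a relaxation with parameter $\omega_k=1-t'/t\in[0,2]$.

Apply the same relaxations to $x^0$, obtaining $x^K$. By nonexpansiveness, $\|x^K-y^K\|_A\le\|x^0-y^0\|_A$. Therefore

$$\|x^K\|_A<\tfrac18+W,\qquad W=\|y^K-z^K\|_A+\|y^0-z^0\|_A.$$

We have $\mathbb E[W]\le2\sigma\sqrt p=1/8$. By (6.2) and (6.3), the expected number of nonzero $\omega_k$ is at most $32p/\sqrt{2\pi\lambda}<13p/\sqrt\lambda$.

By Markov's inequality, with probability at least $1/3$ we have both $W\le3/8$ and at most $39p/\sqrt\lambda$ nonzero parameters. Fix such an outcome and delete the relaxations with $\omega_k=0$. Since $\|x^K\|_A<1/2$ strictly, any parameters equal to $2$ can be decreased slightly without losing this inequality. □

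Repeating the construction reduces the error by a factor $2^{-n}$ with at most $40np/\sqrt\lambda$ relaxations. The next example shows that the order of the halving bound is optimal, and that parameters above $1$ are essential.

**Example 6.2** Let $p\ge2$ and $0<\lambda\le1/256$. Let $A$ have unit diagonal and all off-diagonal entries equal to $-(1-\lambda)/(p-1)$. Its eigenvalue on $\mathbf 1$ is $\lambda$, and its other eigenvalues are at least $1$. Writing $\bar x$ for the mean of the coordinates,

$$\|x\|_A^2\ge\sum_j(x_j-\bar x)^2+\lambda p\,\bar x^2.$$

Start from $x^0=(\lambda p)^{-1/2}\mathbf 1$, so that $\|x^0\|_A=1$. Halving the error requires $\bar x$ to change by at least $\frac12(\lambda p)^{-1/2}$. Suppose that this is done in $N$ single-coordinate steps, none of which increases the cost.

At each iterate, fewer than $p/4$ coordinates differ from $\bar x$ by more than $2/\sqrt p$. During any stretch of at most $\lfloor p/2\rfloor$ steps, some coordinate therefore stays fixed and is within $2/\sqrt p$ of the mean at both ends. So $\bar x$ changes by at most $4/\sqrt p$ over the stretch. This gives

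$$N\ge\lfloor p/2\rfloor\left(\frac1{8\sqrt\lambda}-1\right)\ge\frac p{48\sqrt\lambda}.$$

Now suppose that every step is a relaxation with $\omega\in(0,1]$. A step of length $s_i$ then decreases $\|x\|_A^2$ by at least $s_i^2$, so $\sum_is_i^2\le1$. The required change in $\bar x$ gives $\sum_is_i\ge\frac12\sqrt{p/\lambda}$. By the Cauchy–Schwarz inequality,

$$N\ge\frac p{4\lambda}.$$

The tightest single-coordinate majorant is the cost itself, and it gives $\omega=1$. Whatever the order of the coordinates, it is therefore slower here, by a factor of order at least $1/\sqrt\lambda$, than the looser majorants supplied by Theorem 6.1.

## 7 Conclusion

For smooth convex costs on a product of $M\ge5$ closed convex sets, we have determined the worst-case iteration count of the best separable MM design up to one logarithmic factor. For $32\le Q\le M^2$, gradient projection is optimal up to a constant. For larger $Q$, single-block MM with convex tangent majorants is optimal up to the logarithm, so that updating many blocks at once cannot substantially improve the worst case. For positive definite quadratics, the square-root acceleration of SOR is available for every matrix when the order and the parameters are suitably chosen.

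Two matters remain open. We do not know whether the logarithm in Theorem 4.2 is needed for non-quadratic costs. Nor do we know an inexpensive rule for selecting the accelerated steps (see Note A.2).

## A Notes and Extended Discussions

**Note A.1 (Origins of the techniques)** Without the factor $e^{-\beta U}$ and the atoms, the estimate of $\mathbb E[G]$ in Proposition 4.1 reduces to a familiar fact: a Gibbs measure at temperature $T$ in dimension $M$ has mean cost error at most $MT$. Kalai and Vempala [11] use this for simulated annealing. Weighting points exponentially by their distance from a base point, in order to obtain a measure with controlled distortion, is an old device in the study of group actions, as in [17]. The lazy coupling in Theorem 6.1 follows the idea behind Follow the Lazy Leader [10], with the added requirement $|t'|\le|t|$. The connection between over-relaxation and Gaussian distributions goes back to Adler [1].

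**Note A.2 (What the upper bounds count)** The proof of Theorem 4.2 uses the location of $\theta^*$ and selects a path nonconstructively. The proof of Theorem 6.1 describes a random procedure, but it simulates an unaccelerated method and requires a Gaussian sample with covariance proportional to $A^{-1}$. Neither is proposed as a faster solver. The theorems establish which iteration counts the MM framework permits. The lower bound of Theorem 5.2 applies to every separable design, however it is computed.
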